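# The Distance-Query Complexity of Path-Based Medoid Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global optimal path-based clustering (GOPC) algorithm of Liu and Zhang solves $k$-medoids under the minimax distance after reading all pairwise distances of $n$ objects. We determine how many of these distances can be skipped when the input is a metric and an approximate solution is acceptable. For $2\le k\le n/2$, approximation ratio $\alpha\ge1$ and failure probability $0\le\delta\le1/4$, the worst-case number of distance queries needed to find the medoids is
$$\Theta\Big(nk+\frac{n^2}{\alpha^2}\min\Big\{\alpha,\ \ln\frac n\delta\Big\}\Big).$$
In particular, every constant ratio requires $\Omega(n^2)$ queries even for two clusters, and randomization saves only a constant factor while $\alpha=O(\log n)$. If every object must also be assigned to a medoid, the complexity is $\Theta(nk+n^2/\alpha)$ with or without randomization. The upper bounds hold for all metrics and also bound the running time. The lower bounds hold already for high-dimensional Euclidean data accessed through distance queries.

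## 1 Introduction

Path-based clustering regards two objects as close when a chain of short steps joins them. This allows it to follow elongated and curved clusters. Let $U$ be a set of $n$ objects with a metric $e$. The *minimax distance* is
$$d(x,y)=\min_{x=x_0,x_1,\dots,x_j=y}\ \max_{0\le i<j}e(x_i,x_{i+1}),$$
where the minimum is over paths in $U$. It is attained on the path from $x$ to $y$ in a minimum spanning tree (MST).

Liu and Zhang [1] choose $k$ medoids that minimize the total minimax distance from the objects to their nearest medoids. Their GOPC algorithm builds the MST and then adds medoids greedily, in $O(kn^2)$ time. The second stage is now known to need only the time to sort $n$ numbers [2]. The remaining cost is the evaluation of all $\binom n2$ distances in the first stage.

There are reasons to hope that this cost can be avoided. Ordinary metric $k$-medoids has a constant-factor approximation with $\tilde O(nk)$ distance queries [3], [4], and the weight of an MST can be estimated with $\tilde O(n)$ queries [5]. Moreover, the output consists of only $k$ objects.

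In this paper, we find the trade-off between queries and accuracy for the GOPC objective, up to absolute constants, for $2\le k\le n/2$. Table 1 shows the case of failure probability $1/4$.

**Table 1.** Distance queries needed for ratio $\alpha$.

| Task | $1\le\alpha\le\ln n$ | $\alpha\ge\ln n$ |
|---|---|---|
| Medoids, randomized | $\Theta(nk+n^2/\alpha)$ | $\Theta(nk+n^2\ln n/\alpha^2)$ |
| Medoids, deterministic | $\Theta(nk+n^2/\alpha)$ | $\Theta(nk+n^2/\alpha)$ |
| Medoids and assignment, either kind | $\Theta(nk+n^2/\alpha)$ | $\Theta(nk+n^2/\alpha)$ |

Thus no constant-factor approximation reads asymptotically fewer distances than GOPC. At the other end of the range, for $k=2$, randomized algorithms can find medoids with $O(n)$ queries exactly when $\alpha=\Omega(\sqrt{n\ln n})$, whereas deterministic ones need $\alpha=\Omega(n)$. We also prove a lower bound for locating the cliff in the decision graph that [1] uses to estimate the number of clusters.

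Section 2 discusses earlier work. Section 3 states the results and proves the upper bounds. Section 4 constructs the hard datasets and proves the lower bounds. Section 5 concludes.

## 2 Related work

Fischer and Buhmann [6] used minimax distances in a pairwise clustering objective. Liu and Zhang [1] proposed the medoid objective studied here. Cohen-Addad et al. [7] solved $k$-median on hierarchically separated trees in near-linear time, and Draganov et al. [2] solved center-based clustering on every ultrametric in sorting time. These exact algorithms start from the tree, so they do not reduce the number of distances needed to obtain it.

Sublinear algorithms for ordinary metric $k$-median were given by Indyk [3] and by Mettu and Plaxton [4]. The latter also proved an $\Omega(nk)$ lower bound. The term $nk$ in our results is this familiar obstruction, and we include a short proof for completeness. Czumaj and Sohler [5] estimated the MST weight, and Peng, Sohler and Xu [8] estimated the total single-linkage cost, both with $\tilde O(n)$ queries at fixed accuracy. Theorem 3 shows that the GOPC objective has no such estimator.

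For *outputting* an $\alpha$-approximate Steiner tree on $n$ terminals, Chen, Khanna and Tan [9] proved the bounds $\tilde O(n^2/\alpha)$ and $\Omega(n^2/\alpha)$. Their lower bound holds already for spanning trees. It comes from having to attach every object, as does ours in Theorem 2. It does not apply to finding medoids, which can take far fewer than $n^2/\alpha$ queries. We know of no earlier trade-off between queries and approximation ratio for minimax medoids.

Our algorithm combines uniform sampling with the farthest-first traversal of Gonzalez [10]. Jang and Jiang [11] used both devices to accelerate DBSCAN, with statistical guarantees. Our guarantee makes no distributional assumption.

The closest source for our main lower bound is the work of Gu, Li and Xu [12], who proved that graph connectivity needs $\Omega(n^2\log n)$ *noisy* edge queries. We take from them the idea of hiding a balanced edge of a random tree. Our queries are exact, so the uncertainty has to be created by the geometry of the dataset. We also use a second-moment argument in place of their three-phase analysis.

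## 3 Proposed method

### 3.1 Problem formulation

For a nonempty set $M\subseteq U$, write $d(x,M)=\min_{y\in M}d(x,y)$, and similarly for other distances. Let
$$\Phi(M)=\sum_{x\in U}d(x,M),\qquad E_k=\min_{|M|\le k}\Phi(M).$$
An algorithm knows $n,k,\alpha,\delta$. It learns about the dataset only through adaptive *queries*, each of which returns one value $e(x,y)$.

**Definition 1.** $Q(n,k,\alpha,\delta)$ is the least $q$ for which some randomized algorithm, always making at most $q$ queries, returns a set $M$ with $|M|\le k$ and $\Phi(M)\le\alpha E_k$ with probability at least $1-\delta$ on every metric. The quantity $Q^{\rm as}(n,k,\alpha,\delta)$ is defined in the same way, except that the algorithm also returns a map $\tau:U\to M$ and success means $\sum_x d(x,\tau(x))\le\alpha E_k$.

We read $\ln(n/0)$ as $\infty$. All implied constants are absolute.

**Theorem 1.** *For $2\le k\le n/2$, $\alpha\ge1$ and $0\le\delta\le1/4$,*
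$$Q(n,k,\alpha,\delta)=\Theta\Big(nk+\frac{n^2}{\alpha^2}\min\Big\{\alpha,\ln\frac n\delta\Big\}\Big).$$
*For $\delta=0$, a deterministic algorithm attains the bound.*

**Theorem 2.** *In the same range, $Q^{\rm as}(n,k,\alpha,\delta)=\Theta(nk+n^2/\alpha)$, and a deterministic algorithm attains the bound.*

Both lower bounds use only Euclidean datasets, of dimension $O(n)$. Both upper bounds also hold for running time when queries, random draws and arithmetic operations have unit cost.

### 3.2 Properties of the objective

The minimax distance satisfies $d\le e$ and the ultrametric inequality $d(x,y)\le\max\{d(x,z),d(z,y)\}$. Hence, for each $r\ge0$, the relation $d(x,y)\le r$ is an equivalence relation. We call its classes the *balls of level $r$*. Any two balls are nested or disjoint, so there are fewer than $2n$ distinct balls over all levels. Also,
$$\Phi(M)=\int_0^\infty\sum_{\substack{B\text{ of level }r\\ B\cap M=\emptyset}}|B|\,dr.\tag{1}$$

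The next lemma transfers the standard packing bound for MSTs to $E_k$.

**Lemma 1.** *If $j>k$ objects have pairwise $e$-distances at least $\rho$, then $E_k\ge(j-k)\rho/2$.*

*Proof.* The number $b(r)$ of balls of level $r$ is one more than the number of MST edges longer than $r$. By (1),
$$E_k\ge\int_0^\infty\max\{b(r)-k,0\}\,dr.$$
The right side is the weight of the forest left after deleting the $k-1$ longest MST edges. A tree of this forest that contains $j_i$ of the given objects has weight at least $(j_i-1)\rho/2$, because a walk using each edge twice visits all of them. Sum over the $k$ trees. ∎

### 3.3 Sampling algorithm

The algorithm has an integer parameter $a$ with $1\le a\le n$. A short traversal of the whole dataset finds small remote clusters. A longer traversal, restricted to a sample, follows the paths that hold large clusters together.

**Algorithm 1.**

1. Set $p=\min\{1,24\ln(n/\delta)/a\}$. Put each object into $S$ independently with probability $p$. If $|S|>2pn$, return any $k$ objects.
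2. Start from any object. Repeatedly add the object of $U$ that is farthest in $e$ from those already chosen, until there are $2k$. Call this set $Z_1$.
3. Let $V=S\cup Z_1$. Continue the traversal for $\lceil n/a\rceil$ more steps, choosing only objects of $V$ and stopping if $V$ is exhausted. Call the resulting set $Z$.
4. For $x\in V$, let $\nu(x)$ be an $e$-nearest object of $Z$, and set $w(x)=p^{-1}\mathbf 1[x\in S]+a\mathbf 1[x\in Z_1]$.
5. Let $d'$ be the minimax distance of the dataset $Z$. Return a set $M\subseteq Z$ of at most $k$ objects that minimizes
$$\Psi(M)=\sum_{x\in V}w(x)\,d'(\nu(x),M).$$

For the analysis, extend $\nu$ to $U$ by the same rule, and put $w=0$ outside $V$. Note that $pa\ge1$ and that $d\le d'$ on $Z$. Write $E=E_k$ and
$$\rho_1=\max_{x\in U}e(x,Z_1),\qquad \rho_2=\max_{x\in V}e(x,Z)\le\rho_1.$$
The objects of $Z_1$ are pairwise at least $\rho_1$ apart, and those of $Z$ are pairwise at least $\rho_2$ apart. If Step 3 stops early, then $\rho_2=0$. Thus Lemma 1 gives
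$$\rho_1\le\frac{2E}k,\qquad\rho_2\le\frac{2aE}n.\tag{2}$$

Fix an MST of $U$ and an optimal set $M^*$. Let $c_x=d(x,M^*)$. Order the objects by nonincreasing $c_x$, and let $P_j$ consist of the first $j$.

**Lemma 2.** *With probability at least $1-\delta$, all of the following hold.*

- *(A) Every MST path with $a$ vertices meets $S$.*
- *(B) Every ball $B$ with $|B|\ge a$ has $|B\cap S|\ge p|B|/2$.*
- *(C) For $a\le j\le n$, we have $|P_j\cap S|\le2pj$.*

*Proof.* If $p=1$, these conditions always hold. Otherwise, there are at most $n^2+3n$ conditions. By the Chernoff bounds, each fails with probability at most $\exp(-pa/8)=(\delta/n)^3$. Since $n\ge4$, a union bound finishes the proof. ∎

**Lemma 3.** *Under (A)–(C), the output satisfies $\Psi(M)\le24aE$ and $\Phi(M)\le59aE$.*

*Proof.* By (C), the algorithm does not stop in Step 1. We first claim that for $x,y\in V$,
$$d'(\nu(x),\nu(y))\le\min\{d(x,y)+2\rho_1,\ a\,d(x,y)+2\rho_2\}.\tag{3}$$
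For the first bound, apply $\nu$ to every vertex of the MST path from $x$ to $y$. For the second, keep only the vertices of this path that lie in $V$. By (A), consecutive kept vertices are at most $a$ edges apart, so their $e$-distance is at most $a\,d(x,y)$. Now apply $\nu$ to them.

For each $y\in M^*$, choose $\tilde y\in V$ nearest to $y$ in $d$. If $x\in V$ has nearest optimal medoid $y$, then
$$d(x,\tilde y)\le\max\{d(x,y),d(y,\tilde y)\}=c_x.$$
By (3), the set $M'=\{\nu(\tilde y):y\in M^*\}$ therefore satisfies
$$\Psi(M')\le a\sum_{x\in Z_1}(c_x+2\rho_1)+\frac1p\sum_{x\in S\cap P_a}(c_x+2\rho_1)+\frac1p\sum_{x\in S\setminus P_a}(ac_x+2\rho_2).$$
By (2), the first term is at most $aE+4ak\rho_1\le9aE$. By (C) and $k\ge2$, the second is at most $E/p+4a\rho_1\le5aE$.

For the third term, each set $\{x:c_x>r\}$ is a prefix $P_j$. It contains no object of $S\setminus P_a$ if $j\le a$, and at most $2pj$ otherwise. Integrating over $r$ gives $\sum_{S\setminus P_a}c_x\le2pE$. The third term is thus at most $2aE+4n\rho_2\le10aE$. Hence $\Psi(M)\le\Psi(M')\le24aE$.

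Next we bound $\Phi(M)$ using (1). Balls that miss $M^*$ contribute at most $E$. At each level $r$, there are at most $k$ other balls. If such a ball has $|B|\ge a$, then $|B|\le2w(B)$ by (B). If $|B|<a$ and $r\ge\rho_1$, then $B$ meets $Z_1$, so $|B|\le w(B)$. The remaining balls occur only at levels $r<\rho_1$ and have total size at most $ka$ at each level. Therefore
$$\Phi(M)\le E+ka\rho_1+2\sum_{x\in V}w(x)\,d(x,M).$$
Finally, $d(x,M)\le e(x,\nu(x))+d'(\nu(x),M)$, and $\nu$ fixes $Z_1$. The last sum is thus at most $|S|\rho_2/p+\Psi(M)\le28aE$. This gives $\Phi(M)\le E+2aE+56aE\le59aE$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Steps 1–4 take $O(nk+pn^2/a)$ time, by maintaining the nearest chosen object during the traversal. Step 5 takes $O(|Z|^2)$ time, as follows. Build the binary single-linkage tree of $Z$. As in (1), $\Psi$ is a sum of fixed charges, one for each node that has no medoid below it. A dynamic program over the number of medoids in each subtree minimizes this sum. Merging two tables costs at most a constant times the product of the subtree sizes, and these products sum to $\binom{|Z|}2$.

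Since $|Z|\le2k+2n/a$ and $pa\ge1$, the total time is
$$O\Big(nk+\frac{n^2}{a^2}\min\Big\{a,\ln\frac n\delta\Big\}\Big).$$
For $\alpha\ge60$, take $a=\min\{n,\lfloor\alpha/60\rfloor\}$. For $\alpha<60$, apply the same dynamic program to all of $U$ with unit weights, which gives optimal medoids and their assignment in $O(n^2)$ time. When $\delta=0$ we have $p=1$, so the algorithm is deterministic.

For Theorem 2 with $\alpha\ge60$, use $p=1$, and let $\tau(x)$ be a medoid nearest to $\nu(x)$ in $d'$. Since $V=U$ and $w\ge1$, the assignment costs at most $n\rho_2+\Psi(M)\le26aE$. ∎

## 4 Lower bounds

We prove each bound for deterministic algorithms on a random dataset. Averaging over the coins then gives it for randomized algorithms. We regard an algorithm as a decision tree of depth at most $q$, extended arbitrarily to answers that fit no metric.

### 4.1 The outlier problem

**Lemma 4.** *Let $c$ be uniform in a set of size $s$. Suppose that a deterministic procedure makes $G$ guesses, and that its behavior does not depend on $c$ until it guesses $c$. Then it guesses $c$ with probability at most $2\mathbb E[G]/s$.*

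*Proof.* Suppose that it tries $g$ distinct values of the set when all its guesses fail. Its success probability is $g/s$. It reaches the $j$th of these values with probability $1-(j-1)/s$. Summing over $j\le g$ gives $\mathbb E[G]\ge g/2$. ∎

**Lemma 5.** *In the range of Theorem 1, $Q(n,k,\alpha,\delta)\ge n(k-1)/16$.*

*Proof.* Give the objects independent uniform colors in $\{1,\dots,k-1\}$. Then change the color of a uniformly random object $y$ to $k$. Place an object $x$ of color $i$ at $\mathbf h_i+\gamma\mathbf g_x$, where all the named vectors are orthonormal and $\gamma=1/(2\alpha n)$. We have $E_k\le\sqrt2\gamma n<\sqrt2/\alpha$, while a solution omitting $y$ costs more than $\sqrt2$.

Run the algorithm on the dataset before the color change. Let $W$ be the set of objects that occur in a query between two objects of the same color. Fixing all other colors and applying Lemma 4 to each object gives $\mathbb E|W|\le4q/(k-1)$. If $y$ is neither in $W$ nor in the output, then the color change affects no answer, and the algorithm fails. This has probability at least
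$$\frac12-\frac{4q}{n(k-1)},$$
which exceeds $1/4$ when $q<n(k-1)/16$. ∎

### 4.2 Hard datasets

The datasets consist of known stars and many short loose pieces. Most pieces hang from random tips of the stars. A few are laid end to end to form bridges between stars.

Fix integers $m\ge2$ and $1\le\ell\le\alpha$. Let $\varepsilon=10^{-6}$ and
$$t=\Big\lceil\frac{150\alpha}\ell\Big\rceil,\qquad L=\ell t,\qquad N=m\Big\lfloor\frac n{4Lm}\Big\rfloor,\qquad H=N\ell.$$
Thus $150\alpha\le L\le151\alpha$. Whenever we use the construction, we assume
$$\frac n{4L}\ge\frac m\varepsilon\qquad\text{and}\qquad q\le\varepsilon NH.\tag{4}$$
The first condition gives $m\le\varepsilon N$ and $n/8\le NL\le n/4$. Consequently,
$$\varepsilon NH=\Omega(n^2\ell/\alpha^2).\tag{5}$$

There are $m$ *hubs* and $N$ *ports*, and each hub owns $N/m$ ports. Hubs and ports are directions in space, not objects. Hub $i$ has vector $\mathbf h_i$ and port $u$ has vector $\mathbf p_u$. These vectors and all the vectors $\mathbf g$ below are orthonormal. Put
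$$\sigma=\frac{\pi}{2(L+1)},\qquad A(\mathbf u,\mathbf v,j)=\mathbf u\cos(j\sigma)+\mathbf v\sin(j\sigma).$$

The *base dataset* has four kinds of objects.

- For each port $u$, with owner $i$, an *arm* consists of the $L$ objects $A(\mathbf h_i,\mathbf p_u,j)$, $1\le j\le L$. Its *home* is $u$.
- Each of $H$ *loose blocks* $X$ has an independent uniformly random home port $\chi(X)$. It consists of the $t$ objects $A(\mathbf p_{\chi(X)},\mathbf g_X,j)$, $1\le j\le t$.
- Each of $k-2$ *outliers* $o$ lies at $n\mathbf g_o$.
- The remaining $n-2NL-k+2$ *padding* objects lie at distinct points $\mathbf h_1\cos\varphi+\mathbf g_0\sin\varphi$ with $0<\varphi\le\sigma$.

Arms and loose blocks are both called *blocks*, and $\chi$ denotes the home of either. The algorithm knows the division into blocks, but not the homes of the loose blocks.

**Definition 2.** A *bridge* on a pair of hubs $i<i'$ is a tuple $b=(u,v,X_1,\dots,X_\ell)$, where $i$ owns $u$, $i'$ owns $v$, and the $X_s$ are distinct loose blocks. *Installing* $b$ moves the $j$th object of $X_s$ to $A(\mathbf p_u,\mathbf p_v,(s-1)t+j)$. The *footprint* of $b$ is $\{u,v,\chi(X_1),\dots,\chi(X_\ell)\}$.

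Installing a bridge changes no distance within a block, and no distance involving an outlier or a padding object.

For every pair $f$ of hubs, draw a uniformly random bridge $b_f$, independently of the other bridges and of $\chi$. A spanning forest $F$ on the hubs is *clean* if its bridges $b_f$, $f\in F$, have pairwise disjoint footprints. Two given footprint entries from different bridges coincide with probability at most $m/N$. Hence, for each fixed forest,
$$\Pr[F\text{ is not clean}]\le m^3(\ell+2)^2/N.\tag{6}$$

If $F$ is clean, its bridges use different blocks. Let $U(F)$ be the dataset with all of them installed. Each object other than an outlier has a *site*, which is a hub. For an object on a bridge, this is the smaller of the bridge's two hubs. For any other object in a block, it is the owner of the block's home. For padding, it is hub 1. The *group* of a tree of $F$ consists of the objects whose sites lie in that tree.

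**Lemma 6.** *Let $F$ be clean and have $j$ trees, each with at least $m/4$ hubs. Then $U(F)$ has $E_{k-2+j}\le n/(47\alpha)$. Every set of medoids that misses an outlier or a group costs at least $n/23$.*

*Proof.* Each group is connected by steps of length at most $2\sigma<\pi/L<1/(47\alpha)$. Choosing all outliers and one object from each group proves the first claim.

Objects in different groups are orthogonal unit vectors, and every outlier is at distance at least $n$ from everything else. Every path leaving a group therefore has a step of length at least $\sqrt2$. Each group has at least $NL/4\ge n/32$ objects, and $\sqrt2/32>1/23$. ∎

On these datasets with two trees, an output that omits an outlier fails. We may therefore assume that the output always contains the $k-2$ outliers, and hence at most two other objects.

### 4.3 Properties of bridges

To use the independence of the bridges, we define a run of the algorithm even when $F$ is not clean.

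**Definition 3.** A bridge $b$ with ports $u,v$ *touches* a query between different blocks if the blocks can be named $X,Y$ so that $X$ belongs to $b$ and
$$\chi(Y)\in\{u,v,\chi(X)\}\quad\text{or}\quad Y\text{ belongs to }b.$$
It touches no other queries.

Fix an order on the pairs of hubs. The *simulated run on $F$* answers a query from the base dataset if no bridge of $F$ touches it. Otherwise, it answers from the dataset in which only the first touching bridge is installed.

Its *record* $\mathcal R(F)$ lists the queries, the answers, the output, and the sites of the non-outlier medoids. In computing sites, a block in several bridges of $F$ is counted in the first of them.

**Lemma 7.** *If $F$ is clean, the simulated run is the run on $U(F)$.*

*Proof.* It suffices to consider a query between different blocks $X,Y$, with $X$ in a bridge $b$ of $F$.

If $Y$ is in another bridge, disjointness of the footprints shows that no bridge touches the query. The two objects are orthogonal both in the base dataset and in $U(F)$.

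Otherwise, only $b$ can touch the query, and installing $b$ alone gives the true distance. If $b$ does not touch it, the two objects are orthogonal both before and after this installation. ∎

Call a bridge *silent* for a record if it touches none of the recorded queries and contains none of the output medoids.

**Property 1.** *Let $J\subseteq F$. The bridges of $J$ are all silent for $\mathcal R(F)$ if and only if they are all silent for $\mathcal R(F\setminus J)$. In that case the two records are equal.*

Indeed, the two runs agree until a bridge of $J$ first touches a query. If this never happens, their outputs agree. The sites then also agree unless a bridge of $J$ contains a medoid.

For a given run, let $\deg X$ count the queries between a block $X$ and other blocks. Let $W$ be the set of loose blocks that are queried against another block with the same home.

**Lemma 8.** *For every fixed forest $F$, the simulated run has $\mathbb E|W|\le11\varepsilon H$.*

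*Proof.* Fix the bridges of $F$. They use at most $m\ell$ loose blocks and at most $2m$ ports. In expectation, at most $2m\ell$ loose blocks have their home at one of these ports.

Consider a loose block $X$ in no bridge. Fix all other homes, and condition on $\chi(X)$ avoiding the bridge ports. Then $\chi(X)$ is uniform on at least $N/2$ values. A query between $X$ and a block with a different home is untouched and has answer $\sqrt2$. So the run does not depend on $\chi(X)$ until $X$ is queried against a block with the same home. By Lemma 4, the conditional probability of $X\in W$ is at most $4/N$ times the conditional expectation of $\deg X$.

The degrees sum to at most $2q$. Hence $\mathbb E|W|\le3m\ell+8q/N\le11\varepsilon H$. ∎

We now choose the forest, independently of $\chi$ and the bridges. Here $m$ is either $3$ or large.

1. Choose $(m_1,m_2,m_3)$ uniformly among the integer triples with sum $m$ and all entries at least $m/4$.
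2. Choose a uniformly random spanning forest of three ordered trees with these sizes. Forget the order and call it $F^-$.
3. Choose two of the three trees uniformly, and a uniform hub in each. Let $f^*$ be the edge between these hubs, and put $F^+=F^-\cup\{f^*\}$.

Given $\chi$ and a record $\mathcal R$, let $s_f(\mathcal R)$ be the probability that a fresh random bridge on $f$ is silent for $\mathcal R$. Put $\theta=2^{-\ell}/4$.

**Lemma 9.** $\Pr[s_{f^*}(\mathcal R(F^-))\ge\theta]\ge0.999$.

*Proof.* Consider the simulated run on $F^-$. By Lemma 8, $|W|\le H/16$ except with probability $176\varepsilon$.

Call a port *heavy* if more than $H/16$ queries involve a block with that home. There are at most $32\varepsilon N$ heavy ports. Call a hub *bad* if more than half of its ports are heavy. There are at most $64\varepsilon m$ bad hubs. Given $F^-$, the edge $f^*$ is independent of $\chi$ and the run. Each of its ends is drawn uniformly from a tree with at least $m/4$ hubs. So neither end is bad, except with probability $512\varepsilon$.

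Suppose that neither exception occurs, and draw a fresh bridge on $f^*$. With probability at least $1/4$, neither of its ports $u,v$ is heavy. Draw its blocks one at a time, requiring each to avoid the following sets.

| Forbidden loose blocks | Number at most |
|---|---|
| Those in $W$ | $H/16$ |
| Those of degree greater than $N/8$ | $16\varepsilon H\le H/16$ |
| Those queried against a block with home $u$ or $v$ | $H/8$ |
| Those queried against a block already drawn | $\ell N/8=H/8$ |
| Those already drawn or containing a medoid | $\ell+2\le H/8$ |

The fourth bound holds because the earlier blocks avoided the second set. Each draw meets the requirement with conditional probability at least $1/2$. If all $\ell$ draws do, the bridge is silent. Finally, $176\varepsilon+512\varepsilon<0.001$. ∎

Call a pair $(F,\mathcal R)$ *wrong* if some tree of $F$ contains none of the sites in $\mathcal R$. If $F^+$ is clean and $(F^+,\mathcal R(F^+))$ is wrong, then the algorithm fails on $U(F^+)$, by Lemmas 6 and 7.

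The record $\mathcal R(F^-)$ has at most two sites, so it misses a tree of $F^-$. With probability $1/3$, the edge $f^*$ joins the other two trees. Thus
$$\Pr[(F^+,\mathcal R(F^-))\text{ is wrong}]\ge1/3.\tag{7}$$

### 4.4 Dependence on the failure probability

**Lemma 10.** *In the range of Theorem 1, if $\delta\le2^{-6}$, then*
$$Q(n,k,\alpha,\delta)=\Omega\Big(\frac{n^2}{\alpha^2}\min\Big\{\alpha,\ln\frac1\delta\Big\}\Big).$$

*Proof.* Take $m=3$ and $\ell=\min\{\lfloor\alpha\rfloor,\lfloor\log_2(1/\delta)\rfloor-5\}$. If the first condition of (4) fails, then $n^2/\alpha=O(n)$ and Lemma 5 suffices.

Otherwise, suppose $q\le\varepsilon NH$. The forest $F^+$ has one edge, so it is clean. The bridge $b_{f^*}$ plays no part in the run on $F^-$. By (7), Lemma 9 and Property 1, the algorithm fails with probability at least
$$(1/3-0.001)\,\theta>2^{-\ell}/16>\delta.$$
The claim follows from (5). ∎

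### 4.5 The logarithmic factor

For a single bridge, we have shown only that it goes unnoticed with probability of order $2^{-\ell}$. To obtain a constant failure probability with $\ell$ of order $\ln n$, we use the fact that many edges of $F^+$ could have been $f^*$.

In this subsection, $n$ is sufficiently large, $\alpha\le n^{2/3}$, and
$$m=\lfloor n^{1/12}\rfloor,\qquad\ell=\min\Big\{\lfloor\alpha\rfloor,\Big\lfloor\frac{\log_2m}8\Big\rfloor\Big\}.\tag{8}$$
The first condition of (4) holds, and $N=\Omega(n^{1/3})$. By (6), both forests are clean with probability $1-o(1)$. Also, $\theta\ge m^{-1/8}/4$. All $o(1)$ terms are uniform in $\alpha$, $k$ and the algorithm.

For $f\in F^+$, let $\lambda_f=\Pr[f^*=f\mid F^+]$.

**Lemma 11.** $\Pr[\lambda_{f^*}>m^{-1/4}]=O(m^{-1/4})$.

*Proof.* There are $j^{j-2}$ trees on $j$ labeled vertices, and Stirling's formula gives $j^{j-2}/j!=\Theta(\exp(j)j^{-5/2})$. Put $D=m!\exp(m)$. For each of the $\Theta(m^2)$ permitted size triples, the number of ordered forests is
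$$m!\prod_{i=1}^3\frac{m_i^{m_i-2}}{m_i!}=\Theta(Dm^{-15/2}).$$
Given $F^-$, each possible $f^*$ has probability $O(m^{-2})$. The pair $(F^+,f^*)$ determines $F^-$, whose trees have six orders. So each value of this pair has probability $O(m^{7/2}/D)$.

Both trees of $F^+$ have at least $m/4$ hubs. The same count shows that $F^+$ has $O(m\cdot Dm^{-5})$ possible values. Each has at most $m^{1/4}$ edges with $\lambda_f>m^{-1/4}$. The required probability is therefore
$$O\big(Dm^{-4}\cdot m^{1/4}\cdot m^{7/2}/D\big)=O(m^{-1/4}).\qquad∎$$

**Lemma 12.** *Under (4) and (8), for sufficiently large $n$, every set $\mathcal A$ of forest–record pairs satisfies*
$$\Pr[(F^+,\mathcal R(F^+))\in\mathcal A]\ge\Pr[(F^+,\mathcal R(F^-))\in\mathcal A]-0.05.$$

*Proof.* Condition on $F^+=F$. For $f\in F$, define
$$\xi_f=\begin{cases}1/s_f(\mathcal R(F)),&\text{if $b_f$ is silent for $\mathcal R(F)$ and }s_f(\mathcal R(F))\ge\theta,\\0,&\text{otherwise.}\end{cases}$$
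By Property 1, we may replace $\mathcal R(F)$ in this definition by $\mathcal R(F-f)$, which does not depend on $b_f$. Averaging over $b_f$ gives
$$\mathbb E\big[\xi_f\,\mathbf 1[(F,\mathcal R(F))\in\mathcal A]\big]=\Pr\big[(F,\mathcal R(F-f))\in\mathcal A,\ s_f(\mathcal R(F-f))\ge\theta\big].\tag{9}$$
In particular, $\mathbb E\xi_f\le1$ and $\mathbb E\xi_f^2\le1/\theta$.

Let $f\ne f'$, and fix $\chi$ and all bridges other than $b_f,b_{f'}$. This fixes $\mathcal R'=\mathcal R(F-f-f')$. By Property 1, the product $\xi_f\xi_{f'}$ is nonzero only if both bridges are silent for $\mathcal R'$, and its nonzero value is $1/(s_f(\mathcal R')s_{f'}(\mathcal R'))$. The two bridges are independent, so both are silent with probability $s_f(\mathcal R')s_{f'}(\mathcal R')$. Hence $\mathbb E[\xi_f\xi_{f'}]\le1$.

Now remove the conditioning and put
$$\xi=\sum_{f\in F^+:\ \lambda_f\le m^{-1/4}}\lambda_f\xi_f.$$
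Since the $\lambda_f$ sum to one, the moment bounds give
$$\mathbb E\xi^2\le1+m^{-1/4}/\theta=1+o(1).$$

Let $\mathcal G$ be the event that $\lambda_{f^*}\le m^{-1/4}$ and $s_{f^*}(\mathcal R(F^-))\ge\theta$. By Lemmas 9 and 11, $\Pr[\mathcal G]\ge0.999-o(1)$. Given $F^+$, the edge $f^*$ has distribution $\lambda$ and is independent of $\chi$ and the bridges. So (9) yields
$$\mathbb E\big[\xi\,\mathbf 1[(F^+,\mathcal R(F^+))\in\mathcal A]\big]=\Pr[(F^+,\mathcal R(F^-))\in\mathcal A,\ \mathcal G].\tag{10}$$
Applying (10) to the set of all pairs gives $\mathbb E\xi=\Pr[\mathcal G]$. Therefore $\mathbb E(\xi-1)^2\le0.002+o(1)$, and $\mathbb E|\xi-1|\le0.045$ for large $n$.

Replacing $\xi$ by $1$ in (10) thus changes the left side by at most $0.045$. Dropping $\mathcal G$ changes the right side by at most $0.001+o(1)$. ∎

*Proof of the lower bound in Theorem 1.* Suppose that $n$ is large and $\alpha\le n^{2/3}$, and use the parameters (8). By (7) and Lemma 12, an algorithm with $q\le\varepsilon NH$ fails on $U(F^+)$, conditioned on $F^+$ being clean, with probability at least $1/3-0.05-o(1)>1/4$. By (5),
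$$Q(n,k,\alpha,\delta)=\Omega\Big(\frac{n^2}{\alpha^2}\min\{\alpha,\ln n\}\Big).\tag{11}$$
If $n$ is bounded or $\alpha>n^{2/3}$, the expression in (11) is $O(n)$, so (11) follows from Lemma 5.

Finally,
$$\min\{\alpha,\ln(n/\delta)\}\le\min\{\alpha,\ln n\}+\min\{\alpha,\ln(1/\delta)\}.$$
For $\delta>2^{-6}$, the second term is at most a constant times the first. Lemma 5, Lemma 10 and (11) together prove the theorem. ∎

### 4.6 Assigning the objects

*Proof of the lower bound in Theorem 2.* Since $Q^{\rm as}\ge Q$, Lemma 5 gives the term $nk$. For the other term, take $m=2$, $\ell=\lfloor\alpha\rfloor$, and the forest with no edges. If the first condition of (4) fails, Lemma 5 again suffices. Otherwise, suppose $q\le\varepsilon NH$.

Fix an object $x$ in a loose block $X$, and fix all other homes. All runs with $X\notin W$ are identical, so they assign $x$ to the same medoid $y$. If $y\notin X$, then for at least half of the possible homes of $X$, the object $y$ lies outside the group of $x$. Hence, with probability at least $1/2$, one of three events occurs: $X\in W$, $X$ contains a medoid, or $x$ is assigned outside its group.

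Sum over the $tH=NL$ objects in loose blocks. By Lemma 8, the expected number of them assigned outside their groups is at least
$$t\,(H/2-11\varepsilon H-2)\ge0.49NL.$$
This number never exceeds $NL$, so it is at least $NL/4$ with probability at least $0.32$. In that event the assignment costs at least $\sqrt2NL/4>n/23>\alpha E_k$. By (5), $\Omega(n^2/\alpha)$ queries are necessary. ∎

### 4.7 Estimating the number of clusters

The decision graph of [1] plots the gain $E_{j-1}-E_j$ from the $j$th medoid, and a cliff in this plot indicates the number of clusters. Our construction shows that even a steep cliff is expensive to locate.

**Theorem 3.** *Let $n$ be sufficiently large and $1\le\alpha\le n^{2/3}$. A Euclidean dataset of $n$ unit vectors is promised to satisfy one of the following:*

- *(a) $E_1\ge n/23$ and $E_2\le n/(47\alpha)$;*
- *(b) $E_2\ge n/23$ and $E_3\le n/(47\alpha)$.*

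*Deciding which one holds with probability at least $3/4$ requires $\Omega\big((n/\alpha)^2\min\{\alpha,\ln n\}\big)$ distance queries. So does computing, with that probability, an estimate $\hat E$ with $E_2\le\hat E\le\alpha E_2$.*

In case (a), the gain from the second medoid is more than $\alpha$ times all later gains combined. In case (b), the same is true of the third medoid.

*Proof.* Use the parameters (8) with $k=2$, so that there are no outliers. By Lemma 6, when the forests are clean, $U(F^+)$ satisfies (a) and $U(F^-)$ satisfies (b). The proofs of Lemmas 8, 9 and 12 apply unchanged to an algorithm that outputs a decision and no medoids.

Suppose that $q\le\varepsilon NH$ queries suffice. The simulated run on $F^-$ answers (b) with probability at least $3/4-o(1)$. By Lemma 12, the simulated run on $F^+$ answers (b) with probability at least $0.7-o(1)$. Correctness bounds this probability by $1/4+o(1)$, a contradiction. The bound follows from (5).

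An estimate $\hat E$ decides the problem, since it is at most $n/47$ in case (a) and at least $n/23$ in case (b). ∎

## 5 Conclusion

For metric data and $2\le k\le n/2$, we have determined the distance-query complexity of the GOPC objective up to constant factors, for every approximation ratio and every failure probability at most $1/4$. The quadratic first stage of GOPC cannot be avoided at any constant ratio. Once the ratio grows faster than $\ln n$, sampling reduces the term $n^2/\alpha$ for finding the medoids, but not for assigning the objects.

The lower bounds are worst-case statements about distance queries, and the dimension of the hard datasets grows with $n$. They do not exclude faster algorithms that use coordinates or assume low dimension.
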